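# Locally Adaptive Bayes Surface Estimation via Jump-Driven Differential Equations: Hypoellipticity Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu and Dunson specified a prior for a curve through nested stochastic differential equations, asked for contraction rates under spatially varying smoothness, and suggested tensor products as a route to surfaces. We study these questions in the Gaussian white noise model on the $d$-dimensional torus, with sample size $J$, for the priors $LU=Z$. Here $Z$ is a fixed compound Poisson noise with Student-type jumps. The differential operator $L$ has constant coefficients, a symbol that dominates its derivatives, and a Green's function of positive Sobolev regularity. Every such prior satisfies a global oracle inequality. We prove that it satisfies the corresponding inequality on every ball, up to an additive term $J^{\eta-1}$ with $\eta>0$ arbitrary, if and only if $L$ is hypoelliptic. For elliptic operators, including the Matérn operators, the inequality holds simultaneously on balls of shrinking radius. It then gives adaptation in local mean square, up to a logarithm, to every Hölder smoothness below the order of $L$. Tensor product operators are never hypoelliptic. In the plane, one oblique edge makes their posterior error in a distant flat region as large as the global error, up to logarithms.

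**Key words**: Bayesian nonparametric regression; Hypoelliptic operator; Local oracle inequality; Posterior contraction; Stochastic partial differential equations; Tensor product prior.

## 1 Introduction

Suppose that a surface $U_0$ on the torus $\mathcal T=\mathbb R^d/\mathbb Z^d$ is observed through

$$dY(t)=U_0(t)\,dt+J^{-1/2}\,dW(t),\qquad t\in\mathcal T, \tag{1}$$

where $W$ is Gaussian white noise. This is the usual idealization of regression with $J$ evenly spread observations. The surface may have spikes or edges in one region and be smooth in another. We want the accuracy of the posterior in each region to be set by the behavior of $U_0$ there, however rough it is elsewhere.

For curves, Zhu and Dunson (2013) proposed the nested Gaussian process $D^mU=A+\sigma_U\dot W_U$, $D^nA=\sigma_A\dot W_A$, and proved posterior consistency. They left three directions open: multivariate surfaces, prior knowledge given by differential equations, and contraction rates under spatially varying smoothness. They expected additive and tensor product constructions to settle the first.

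Gaussian noise is an obstacle to the third. Agapiou and Wang (2024) showed that Gaussian priors cannot beat linear estimators over inhomogeneous Besov classes. Ročková and Rousseau (2024) showed that several hierarchical Gaussian priors adapt to the roughest part of a curve. A natural remedy is to drive the equation by jumps. This leads to the non-Gaussian versions (Bolin, 2014) of the differential equation models of Lindgren et al. (2011), and to kernel expansions related to those of Wolpert et al. (2011).

The testing theory of Ghosal et al. (2000) gives global rates for priors of this kind; Belitser and Serra (2014) treat splines with random knots. Finer results exist for priors built on a wavelet basis or a partition. They include supremum norm rates (Hoffmann et al., 2015; Yoo et al., 2017), rates under $L^p$ losses (Agapiou et al., 2025), and locally adaptive rates for curves (Ročková and Rousseau, 2024). Those arguments use localized basis functions or cells. Under a differential equation prior, each jump can move the whole surface. When $d\ge2$, a region also communicates with its complement through infinitely many boundary values.

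We determine when such a prior is nevertheless locally adaptive. For the class of priors $LU=Z$ in Assumptions 1 and 2, the answer is a classical condition: $L$ must be *hypoelliptic*, meaning that every distribution $u$ is smooth on any open set where $Lu$ is smooth. Matérn and diffusion operators in the class qualify. Tensor products and damped wave operators do not. The global oracle inequality holds for all of them, so it cannot detect the difference.

Section 2 defines the prior and states the characterization. Section 3 applies it to Matérn, space-time and tensor product models. Section 4 discusses its limits, and Appendix A contains the proofs.

## 2 Nested Jump Process Prior

### 2.1 Definition and Properties

Let $L_U$ and $L_A$ be differential operators with real constant coefficients. We define the prior $\Pi$ by

$$L_UU=A,\qquad L_AA=Z,\qquad Z=\sum_{i=1}^N x_i\delta_{\tau_i},$$

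where the atoms $(\tau_i,x_i)$ form a Poisson process on $\mathcal T\times\mathbb R$ with intensity $d\tau\,g(x)\,dx$. Compared with the nested Gaussian process, the first equation has no noise and the second is driven by jumps. Only the product $L=L_UL_A$ matters.

Let $M\ge1$ be the order of $L$. Its symbol $p$ is defined by $Le_\xi=p(\xi)e_\xi$, where $e_\xi(t)=\exp(2\pi i\,\xi\cdot t)$. We write $p^{(\alpha)}=\partial^\alpha p$.

**Assumption 1.** (i) $|p^{(\alpha)}(\xi)|\le C|p(\xi)|$ for all $\alpha$ and all $\xi\in\mathbb R^d$. (ii) $\sum_{k\in\mathbb Z^d}(1+|k|)^{2s}|p(k)|^{-2}<\infty$ for some $s\in(0,1]$.

**Assumption 2.** The function $g$ is twice continuously differentiable. For some $\lambda_0>0$ and $C<\infty$,

$$\int(2+|x|)^{\lambda_0}g(x)\,dx<\infty,\qquad g(x)\ge(2+|x|)^{-C},\qquad x^2|(\log g)''(x)|\le C.$$

Both assumptions are in force throughout. Some $p^{(\alpha)}$ is a nonzero constant, so $|p|$ is bounded away from zero. The Green's function $G=\sum_ke_k/p(k)$ is real and square integrable, and

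$$U=G*Z=\sum_ix_iG(\cdot-\tau_i).$$

Any positive multiple of a Student density satisfies Assumption 2. In that case $U$ is a Gaussian process given the locations and the latent variances of its jumps. The prior does not depend on $J$.

We write $\|\cdot\|_S$ for the norm of $L^2(S)$, omit $S$ when $S=\mathcal T$, and assume $\|U_0\|\le1$. An event holds *with high posterior probability* if its posterior probability tends to one in expectation under (1).

A *configuration* $\mu$ is a finite list of atoms $(\tau,x)$. We identify it with $\sum x\delta_\tau$ when we convolve it with $G$, and we add configurations by concatenation. Its cost, and the oracle risk on a set $S$, are

$$\omega(\mu)=\sum_{(\tau,x)\in\mu}\log\{J(2+|x|)\},\qquad R_J(S)=\inf_\mu\Big\{\|G*\mu-U_0\|_S^2+\frac{\omega(\mu)}J\Big\}.$$

Thus $R_J(S)$ is the best trade-off between squared bias on $S$ and the number of jumps, in the spirit of the index of resolvability of Barron and Cover (1991). It depends only on the restriction of $U_0$ to $S$, and it is zero when $U_0$ vanishes there. We write $Z_S$ for the atoms of $Z$ located in $S$.

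**Proposition 1.** *For every $\eta\in(0,1)$ there is a constant $C$ such that, with high posterior probability and uniformly over $\|U_0\|\le1$,*

$$\|U-U_0\|^2+\omega(Z)/J\le C\{R_J(\mathcal T)+J^{\eta-1}\}.$$

This global bound follows from standard arguments, given in Appendix A.2. Our interest is in its local version. Balls in the definition and theorems below have radius at most $1/10$, and $2B$ is the ball concentric with $B$ of twice the radius.

**Definition 1.** The prior is *locally adaptive* if for every ball $B$ and every $\eta\in(0,1)$ there is a constant $C$ such that, with high posterior probability and uniformly over $\|U_0\|\le1$,

$$\|U-U_0\|_B^2\le C\{R_J(2B)+J^{\eta-1}\}.$$

### 2.2 Connection to Hypoellipticity

By Hörmander (1983, Theorems 11.1.1 and 11.1.3), $L$ is hypoelliptic if and only if $p^{(\alpha)}(\xi)/p(\xi)\to0$ as $|\xi|\to\infty$ for every $\alpha\ne0$, and the convergence then has a power rate. Together with Assumption 1(i), this gives a $\gamma\in(0,1]$ such that

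$$|p^{(\alpha)}(\xi)/p(\xi)|\le C(1+|\xi|)^{-\gamma|\alpha|},\qquad\xi\in\mathbb R^d. \tag{2}$$

The operator is *elliptic* if $|p(\xi)|\ge c(1+|\xi|)^M$. In that case we take $\gamma=1$, and Assumption 1(ii) amounts to $2M>d$.

Fix any $r_0\in(0,1/10]$. Put $r_J=1/J$ if $L$ is elliptic, and $r_J=r_0$ otherwise.

Hypoellipticity enters through the following lemma. It says that cutting off the noise has nearly the same effect as cutting off the surface, once a few correcting atoms are added.

**Lemma 1.** *Let $L$ be hypoelliptic, $\eta\in(0,1)$, $r_J\le r\le1/9$ and $r/(\log J)^3\le w\le r$. Let $\chi$ be smooth and supported in a closed ball of radius $4r$, with $|\partial^\alpha\chi|\le C_\alpha w^{-|\alpha|}$ for fixed constants $C_\alpha$. Let $K$ be a compact subset of that ball containing the support of $\nabla\chi$. For all large $J$ and every $u\in L^2(\mathcal T)$, there is a configuration $\nu$ with at most $J^\eta$ atoms, of sizes at most $J^C\|u\|_K$, such that*

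$$e=G*(\chi Lu+\nu)-\chi u$$

*satisfies $\|e\|\le\|u\|_K$, and $|e(t)|\le J^{-2}\|u\|_K$ whenever $\operatorname{dist}(t,K)\ge w$.*

**Theorem 1.** *Let $L$ be hypoelliptic. For every $\eta\in(0,1)$ there is a constant $C$ such that, with high posterior probability and uniformly over $\|U_0\|\le1$,*

$$\|U-U_0\|_B^2+\omega(Z_B)/J\le C\{R_J(2B)+J^{\eta-1}\}$$

*simultaneously for all balls $B$ of radius at least $r_J$.*

See Appendices A.3 and A.4 for the proofs. The theorem bounds the number of jumps in each ball as well as the error. Its closest deterministic analogue is the interior estimate of Nitsche and Schatz (1974) for finite elements. We show that posterior draws satisfy a Caccioppoli-type inequality, which bounds their energy in a ball by their energy in a thin surrounding shell. We then iterate it by the hole-filling device of Widman (1971).

For the converse, we show that the posterior must spread in every direction that can be reached by slightly reweighting the existing jumps. For a smooth real function $\chi$, put

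$$T_\chi u=G*(\chi Lu),\qquad\text{so that}\qquad T_\chi U=\sum_i\chi(\tau_i)x_iG(\cdot-\tau_i).$$

**Lemma 2.** *Let $|\chi|\le1$, let $\psi\in L^2(\mathcal T)$ be real, and let $\sigma>0$. Suppose that on an event $\mathcal A$,*

$$\sigma\le\langle T_\chi U,\psi\rangle\le2\sigma,\qquad\|T_\chi U\|\le C_0\sigma,\qquad\max(4,N)\le J\sigma^2.$$

*Then almost surely, for $0<y<1/2$ and a constant $C$ depending only on $C_0$ and $g$,*

$$\Pi\big(\mathcal A,\ |\langle U,\psi\rangle|\le yJ^{-1/2}\mid Y\big)\le C/\log(1/y).$$

**Theorem 2.** *Suppose that $L$ is not hypoelliptic. There is a $c>0$, depending only on $L$, with the following property. For every ball $B$ and every nonzero $U_0\in C^\infty(\mathcal T)$ supported in $B$ with $\|U_0\|\le1$, with high posterior probability*

$$\|U-U_0\|^2_{\mathcal T\setminus2B}\ge J^{c-1}.$$

These are proved in Appendices A.5 and A.6. The set $\mathcal T\setminus2B$ is covered by finitely many balls whose doubles miss $B$, and $R_J=0$ on those doubles. Taking $\eta<c$ in Definition 1 gives the characterization.

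**Corollary 1.** *Under Assumptions 1 and 2, the prior is locally adaptive if and only if $L$ is hypoelliptic.*

## 3 Applications

### 3.1 Matérn and Space-Time Models

The Matérn operator $(\kappa^2-\Delta)^m$, with $\kappa>0$ and an integer $m>d/4$, is elliptic and satisfies Assumption 1. So is the nested operator $(\kappa+D)^{m+n}$ on the circle. For elliptic operators, Theorem 1 gives rates under spatially varying smoothness.

**Corollary 2.** *Let $L$ be elliptic, $0<\beta<M$, $\eta\in(0,1)$ and $h=(\log J/J)^{1/(2\beta+d)}$. With high posterior probability, uniformly over $\|U_0\|\le1$,*

$$\frac1{|B|}\int_B(U-U_0)^2\le C\Big(\frac{\log J}J\Big)^{2\beta/(2\beta+d)}$$

*simultaneously for all balls $B$ of radius at least $J^\eta h$ such that $U_0$ agrees on $2B$ with a function in the unit ball of the Hölder space $C^\beta(\mathcal T)$.*

The proof is given in Appendix A.7. Up to the logarithm, this is the minimax rate for smoothness $\beta$. It holds on balls almost as small as the ideal bandwidth $h$, with no smoothness assumed outside $2B$. The same posterior therefore attains different rates in different regions.

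Now let one coordinate be time, with derivative $\partial_0$, and let $\Delta$ act on the others. For large $m$, each operator below satisfies Assumption 1. Hörmander's criterion and Corollary 1 give the last column.

| Model | Operator | Locally adaptive |
|---|---|---|
| Diffusion | $(\partial_0+\kappa^2-\Delta)^m$ | yes |
| Separable | $(\partial_0+\kappa)^m(\kappa^2-\Delta)^m$ | no |
| Damped wave | $\{(\partial_0+\kappa)^2-\Delta\}^m$ | no |

### 3.2 Tensor Product Models

Suppose that $p(\xi)=p_1(\xi')p_2(\xi'')$, where $\xi=(\xi',\xi'')$ and neither factor is constant. Fixing $\xi'$ and sending $\xi''$ to infinity shows that $L$ is not hypoelliptic. Hence no tensor product prior in our class is locally adaptive. The next result shows that the loss can be as large as the global error allows.

**Theorem 3.** *Let $d=2$ and $L=L_1\otimes L_1$, where $L_1$ has order $q\ge1$ and its symbol has no real zero. Let $U_0$ be the indicator of the triangle $\{0<t_2<t_1<1/4\}$, and let $S=[1/2,3/4]\times[0,1/4]$. With high posterior probability,*

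$$J^{-1/2}(\log J)^{-2}\le\|U-U_0\|_S^2\le\|U-U_0\|^2\le CJ^{-1/2}(\log J)^{1/2}.$$

Appendix A.8 has the proof. The square $S$ lies at distance $1/4$ from the triangle. Every hypoelliptic prior has squared error at most $CJ^{\eta-1}$ there, by Theorem 1. The tensor product prior does essentially no better than the minimax rate $J^{-1/2}$ for Lipschitz surfaces, however large $q$ is. Uncertainty about the edge travels along the coordinate lines.

## 4 Discussion

For the jump-driven priors studied here, the three questions of Zhu and Dunson have a common answer. A differential equation prior is locally adaptive, in any dimension, exactly when its operator is hypoelliptic. The condition cannot be seen on curves, where every constant coefficient operator satisfies it. On surfaces it excludes the tensor product construction.

The results have several limits. They concern white noise on a torus and compound Poisson driving noise, so they do not cover scattered designs, infinitely many small jumps, or the Gaussian nested process itself. The upper bounds are in local mean square, not pointwise, and carry the term $J^{\eta-1}$. The lower bounds concern the posterior distribution, and we make no claim about its mean. We also give no guarantee on the cost of sampling.

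## A Appendix: Proofs

### A.1 Preliminaries

The positive constants $c$ and $C$ may change from line to line, and $J$ is a large integer. In Appendices A.1 to A.4 the constants do not depend on $U_0$ or on the balls.

Let $L^{(\alpha)}$ be the operator with symbol $p^{(\alpha)}$. Taylor's formula for $p$ gives

$$\chi Lu=\sum_{|\alpha|\le M}\frac{(-2\pi i)^{-|\alpha|}}{\alpha!}L^{(\alpha)}(u\,\partial^\alpha\chi). \tag{3}$$

Write $W(f)=\int f\,dW$ and

$$\ell(f)=\sqrt J\,W(f)-\tfrac J2\|f-U_0\|^2,\qquad\Lambda(f)=\exp\{\sqrt J\,W(f)-\tfrac J2\|f\|^2\}.$$

The posterior is proportional to $e^{\ell(U)}d\Pi$, and also to $\Lambda(U-U_0)\,d\Pi$. With $E_0$ denoting expectation under (1), we have $E_0\Lambda(f)=1$ for fixed $f$. For $\lambda=\min(\eta,\lambda_0)$, the exponential formula for Poisson processes gives

$$\int e^{\lambda\omega(Z)}d\Pi\le\exp(CJ^\lambda). \tag{4}$$

*Rounding.* Put $G_\tau=G(\cdot-\tau)$. Assumption 1(ii) gives $\|G_\tau-G_{\tau'}\|\le C|\tau-\tau'|^s$. The Gaussian field $W(G_\tau)$ therefore has a version that is Hölder continuous of order $s/2$. We use this version to define $W(G*\mu)$. Let $\Omega_0$ be the event that its Hölder norm is at most $J$. The probability of $\Omega_0$ tends to one.

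Fix an integer $n_0\ge30/s$. For each $j\in\mathbb Z$, divide $\mathcal T\times[j,j+1)$ into cubes of side $\{J(2+|j|)\}^{-n_0}$, called *cells*. Let $\mathcal Z$ be the countable set of configurations made of cell centers. Rounding atoms to their cell centers changes the cost by at most a factor of two. We use three further facts.

(a) On $\Omega_0$, two atoms in one cell give functions $xG_\tau$ whose difference $f$ has $\|f\|+|W(f)|\le J^{-10}$. Hence, if $\|G*\mu\|\le J$, moving at most $J^2$ atoms of $\mu$ within their cells changes $\ell(G*\mu)$ by at most one. The same holds for $\log\Lambda(aG*\mu)$ with $0\le a\le1$.

(b) By Assumption 2, the cell of an atom of cost $\omega$ has Poisson intensity at least $e^{-C\omega}$.

(c) With $n_1=n_0(d+1)+2$, the sum of $e^{-n_1\omega}$ over all cell centers is at most $1/2$. Hence $\sum_{z\in\mathcal Z}e^{-n_1\omega(z)}\le2$.

Let $\Omega$ be the part of $\Omega_0$ on which

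$$\max\big[\Lambda(G*z),\ \Lambda\{(G*z-U_0)/2\}\big]\le Je^{n_1\omega(z)}\quad\text{for all }z\in\mathcal Z. \tag{5}$$

By (c) and Markov's inequality, (5) fails with probability at most $4/J$.

**Lemma 3.** *On $\Omega_0$, for every measurable $S\subset\mathcal T$ and every configuration $\mu$ with $\omega(\mu)\le J^2$,*

$$\int e^{\ell\{G*(Z_S+\mu)\}}\,1\{\omega(Z_S)\le J^2,\ \|G*(Z_S+\mu)\|\le J\}\,d\Pi\le Ce^{C\omega(\mu)}\int e^{\ell(U)}d\Pi .$$

*Proof.* The event that $Z$ has no atom outside $S$ is independent of $Z_S$ and has probability at least $\exp(-\int g)$. It therefore suffices to treat $S=\mathcal T$.

Let $\mu$ have $k$ atoms. Let $\mu'$ range over the product of their cells, and let $d\mu'$ be the product intensity. The multivariate Mecke formula (Last and Penrose, 2017, Chapter 4) equates integration over $k$ added atoms with summation over ordered $k$-tuples of distinct atoms of $Z$. For $\phi\ge0$ it gives

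$$\iint\phi(Z+\mu')\,d\Pi\,d\mu'\le\int N^k\phi(Z)\,d\Pi .$$

Take $\phi=e^{\ell(U)}1\{N\le2J^2\}$. On the left use (a) and (b). On the right use $(2J^2)^k\le e^{3\omega(\mu)}$. ∎

Let $1/b$ be an integer. For smooth $f$, define

$$S_bf=b^d\sum_{\tau\in b\mathbb Z^d/\mathbb Z^d}f(\tau)\delta_\tau,\qquad |f|_b^2=b^d\sum_\tau f(\tau)^2,$$

where atoms of size zero are omitted.

**Lemma 4.** *Let $\vartheta=b^M$ if $L$ is elliptic, and $\vartheta=b^s$ otherwise. Then*

$$\|G*(S_bf-f)\|\le C\vartheta|f|_b+C\sum_{|k|_\infty\ge1/(2b)}|\hat f(k)| .$$

*Proof.* The Fourier coefficients of $S_bf$ are $\tilde f(k)=\sum_l\hat f(k+l/b)$. They are periodic, and their squared moduli sum to $|f|_b^2$ over $\mathcal K=\mathbb Z^d\cap[-1/(2b),1/(2b))^d$.

The second term of the bound covers $\tilde f-\hat f$ on $\mathcal K$ and $\hat f$ off $\mathcal K$. The squared contribution of $\tilde f$ off $\mathcal K$ is at most

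$$|f|_b^2\max_{k\in\mathcal K}\sum_{l\ne0}|p(k+l/b)|^{-2}.$$

The maximum is at most $Cb^{2s}$ by Assumption 1(ii). In the elliptic case it is at most $Cb^{2M}\sum_{l\ne0}|l|^{-2M}$, and this series converges. ∎

### A.2 Proof of Proposition 1

Put $H=JR_J(\mathcal T)+J^\eta\le2J$. Choose $V=G*\mu$ with $J\|V-U_0\|^2+\omega(\mu)\le H$. By the Gaussian tail bound, $\log\Lambda(V-U_0)\ge-J\|V-U_0\|^2-\log J$ with probability at least $1-1/J$. Lemma 3 with $S=\emptyset$ then gives

$$\int\Lambda(U-U_0)\,d\Pi\ge e^{-CH} \tag{6}$$

with probability tending to one. By (4),

$$E_0\int_{\omega(Z)>C'H}\Lambda(U-U_0)\,d\Pi\le\exp(-\lambda C'H+CJ^\lambda).$$

For large $C'$ it follows that $\omega(Z)\le C'H$ with high posterior probability.

For such $Z$, let $\bar U$ be the function obtained by rounding its atoms. On $\Omega$, (5) gives $\sqrt J\,W(\bar U-U_0)\le J\|\bar U-U_0\|^2/4+CH$. The first statement of (a) then gives

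$$\log\Lambda(U-U_0)\le-J\|U-U_0\|^2/8+CH.$$

With (6), this proves $J\|U-U_0\|^2\le CH$ with high posterior probability. ∎

### A.3 Proof of Lemma 1

Put $f=L(\chi u)-\chi Lu$, so that $e=G*(\nu-f)$. By (3),

$$f=\sum_{1\le|\alpha|\le M}L^{(\alpha)}u_\alpha,\qquad\operatorname{supp}u_\alpha\subset K,\qquad\|u_\alpha\|\le Cw^{-|\alpha|}\|u\|_K.$$

If $\|u\|_K=0$, take $\nu$ empty. Otherwise normalize so that $\|u\|_K=1$.

Set $\epsilon'=\eta/(4d)$ and $\epsilon=s\epsilon'/(2M)$, and define

$$a=wJ^{-\epsilon},\qquad1/b=\lceil J^{\epsilon'}/a\rceil.$$

Either $\gamma=1$ and $\vartheta=b^M$, or $1/w$ is at most a multiple of $(\log J)^3$. In both cases,

$$a^\gamma/w\to0,\qquad\vartheta a^{-M}\to0,\qquad a\,w^{-1/\gamma}\le J^{-\epsilon/2},\qquad b/a\le J^{-\epsilon'}. \tag{7}$$

Let $n$ be a large integer. Below, the exponent in $J^C$ does not depend on $n$. Take a real smooth $\varphi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,n$. Put

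$$\varphi_a=a^{-d}\varphi(\cdot/a),\qquad f_a=f*\varphi_a,\qquad\nu=S_bf_a.$$

The number of atoms of $\nu$ is at most $C(r/b)^d\le J^\eta$. By the Cauchy–Schwarz inequality and $a\le w$,

$$|f_a(t)|\le Ca^{-M-d/2}\|u\|_{K\cap B(t,a)},$$

where $B(t,a)$ is the ball of radius $a$ about $t$. This bounds the sizes of the atoms by $J^C$. Summing over the grid also gives $|f_a|_b\le Ca^{-M}$.

*The bound in $L^2$.* For $1\le|\alpha|\le M$ we have $|1-\hat\varphi(ak)|\le C(a|k|)^{\gamma|\alpha|}$. Hence (2) gives

$$\|G*(f_a-f)\|\le C\sum_{1\le|\alpha|\le M}(a^\gamma/w)^{|\alpha|}.$$

Also $|\hat f_a(k)|\le C_nw^{-M}|k|^M(a|k|)^{-n}$ for $k\ne0$. Lemma 4 therefore gives

$$\|G*(\nu-f_a)\|\le C\vartheta a^{-M}+C_nJ^C(b/a)^n.$$

By (7), both bounds tend to zero when $n$ is large enough. Thus $\|e\|\le1$.

*The bound away from $K$.* By (2), derivatives of $1/p$ of order $l$ are $O\{(1+|\xi|)^{-\gamma l}\}$. Multiplying $\partial^\alpha G$ by $(e^{2\pi it_j}-1)^l$ takes an $l$th difference of its Fourier coefficients. The result is $O\{(1+|k|)^{|\alpha|-\gamma l}\}$, which is summable once $\gamma l>|\alpha|+d$. So $G$ is smooth away from the origin, and

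$$|\partial^\alpha G(t)|\le C_\alpha\operatorname{dist}(t,0)^{-(|\alpha|+d+1)/\gamma}. \tag{8}$$

Let $\operatorname{dist}(t,K)\ge w$. Then

$$G*(f_a-f)(t)=\sum_\alpha\int u_\alpha(\tau)\,\{\varphi_a*L^{(\alpha)}G-L^{(\alpha)}G\}(t-\tau)\,d\tau .$$

By Taylor's formula, the vanishing moments and (8), its modulus is at most $C_nJ^C(aw^{-1/\gamma})^n$.

Next, $G*(\nu-f_a)(t)$ is the error of the grid sum for the integral of $v(\tau)=G(t-\tau)f_a(\tau)$. The function $v$ is smooth on $\mathcal T$. By (7) and (8), its derivatives of order $n$ are bounded by $C_nJ^Ca^{-n}$. The error equals $\sum_{l\ne0}\hat v(l/b)$, so its modulus is at most $C_nJ^C(b/a)^n$.

For large $n$, (7) now gives $|e(t)|\le J^{-2}$. ∎

### A.4 Proof of Theorem 1

By Proposition 1, the event $\mathcal A=\{\|U\|\le C,\ \omega(Z)\le CJ\}$ has high posterior probability. We work on $\mathcal A$ and on $\Omega$.

Every ball $B$ in the theorem satisfies $B\subset B'$ and $\frac32B'\subset2B$ for some ball $B'$ whose center coordinates and radius $r\in[r_J,1/9]$ are multiples of $J^{-2}$. There are at most $J^C$ such balls. Fix one of them, and put

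$$H=JR_J(\tfrac32B')+J^\eta\le2J.$$

Choose a nonrandom $V=G*\mu$ with $J\|V-U_0\|^2_{\frac32B'}+\omega(\mu)\le H$. Write $u=U-V$, and define the additive set function

$$\mathcal E(S)=J\|u\|_S^2+\omega(Z_S).$$

On $\mathcal A$ we have $\mathcal E(\frac32B')\le CJ$.

Let $m=\lceil(\log J)^2\rceil$ and $w=r/(4m)$. For $0\le j<m$, consider the balls $B_0\subset B_1\subset B_2$ concentric with $B'$, of radii $r+2jw$, $r+(2j+1)w$ and $r+(2j+2)w$. Put

$$X=\mathcal E(B_2\setminus B_0)+H.$$

We will prove that, for a constant $C_*$,

$$E_0\big[1_\Omega\,\Pi\{\mathcal A,\ \mathcal E(B_0)>C_*X\mid Y\}\big]\le C\exp(-J^\eta). \tag{9}$$

*Step 1: splitting the surface.* Write $Z=Z_{\rm in}+Z_{\rm mid}+Z_{\rm out}$ for the atoms in $B_0$, in $B_2\setminus B_0$ and outside $B_2$. Take a radial cutoff $0\le\chi\le1$ that equals one on $B_0$ and zero outside $B_1$, with $|\partial^\alpha\chi|\le C_\alpha w^{-|\alpha|}$.

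Apply Lemma 1 to $u$, with exponent $\eta/2$ and with $K$ the closure of $B_1\setminus B_0$. Since $Lu=Z-\mu$,

$$F:=\chi u+e=G*(Z_{\rm in}+\zeta),\qquad U-F=G*(Z_{\rm out}+\zeta'),$$

where

$$\zeta=\chi Z_{\rm mid}-\chi\mu+\nu,\qquad\zeta'=Z_{\rm mid}-\zeta .$$

We have $\|F\|\le C$ and $\omega(\zeta)+\omega(\zeta')\le CX\le CJ$. Moreover $u=F-e$ on $B_0$, so

$$\mathcal E(B_0)\le2J\|F\|^2+2X+\omega(Z_{\rm in}). \tag{10}$$

*Step 2: splitting the likelihood.* Expanding the square gives

$$\ell(U)=\ell(U-F)+\log\Lambda(F)-J\langle F,U-F-U_0\rangle . \tag{11}$$

On $B_2$ we have $U-F-U_0=(1-\chi)u-e+(V-U_0)$, whose norm there is at most $3(X/J)^{1/2}$. Outside $B_2$ we have $|F|\le CJ^{-2}$. Therefore

$$J|\langle F,U-F-U_0\rangle|\le3(J\|F\|^2X)^{1/2}+1. \tag{12}$$

By (a) and (5), $\log\Lambda(F)\le C_1\{\omega(Z_{\rm in})+X\}$. The constant $C_1$ may exceed the exponent $\lambda$ in (4), so we apply this bound only to a small power of $\Lambda(F)$. Let $\theta=\min\{1/2,\lambda/(2C_1)\}$. Then

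$$\Lambda(F)=\Lambda(F)^\theta\,\Lambda\{(1-\theta)F\}\,e^{-\theta(1-\theta)J\|F\|^2/2}\le\Lambda\{(1-\theta)F\}\exp\Big[\frac\lambda2\{\omega(Z_{\rm in})+X\}-\frac\theta4J\|F\|^2\Big].$$

The right side of (12) is at most $\theta J\|F\|^2/8+CX$. Combining these bounds with (10) and (11), and setting $c_1=\min(\theta/16,\lambda/2)$, we obtain

$$e^{\ell(U)}\exp\{c_1\mathcal E(B_0)-CX\}\le e^{\lambda\omega(Z_{\rm in})}\,\Lambda\{(1-\theta)F\}\,e^{\ell(U-F)}. \tag{13}$$

*Step 3: decoupling the inside from the outside.* For a large constant $C_2$, define

$$\Phi(Z_{\rm in})=e^{\lambda\omega(Z_{\rm in})}\sum_{z\in\mathcal Z}e^{-C_2\omega(z)}\Lambda\{(1-\theta)G*(Z_{\rm in}+z)\},$$

$$\Psi(Z_{\rm out})=\sum_{z\in\mathcal Z,\ \omega(z)\le J^2}e^{-C_2\omega(z)}e^{\ell\{G*(Z_{\rm out}+z)\}}\,1\{\omega(Z_{\rm out})\le J^2,\ \|G*(Z_{\rm out}+z)\|\le J\}.$$

The roundings of $\zeta$ and $\zeta'$ appear in these sums, each with weight at least $e^{-CX}$. By (a) and (13), on $\mathcal A$,

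$$e^{\ell(U)}\exp\{c_1\mathcal E(B_0)-C_3X\}\le\Phi(Z_{\rm in})\,\Psi(Z_{\rm out}).$$

Under the prior, $Z_{\rm in}$ and $Z_{\rm out}$ are independent. Lemma 3 and (c) give $\int\Psi\,d\Pi\le C\int e^{\ell(U)}d\Pi$. Hence, on $\Omega$,

$$\int_{\mathcal A}\exp\{c_1\mathcal E(B_0)-C_3X\}\,d\Pi(\cdot\mid Y)\le C\int\Phi\,d\Pi .$$

The contribution of the surface outside $B_2$ has cancelled. By $E_0\Lambda=1$, (c) and (4), the right side has expectation at most $C\exp(CJ^\lambda)$. Since $X\ge J^\eta\ge J^\lambda$, Markov's inequality proves (9).

*Step 4: filling the hole.* By a union bound, with high posterior probability $\mathcal E(B_0)\le C_*X$ holds for all $B'$ and all $j$. Adding $C_*\mathcal E(B_0)$ to both sides gives

$$\mathcal E(B_0)\le\varrho\,\{\mathcal E(B_2)+H\},\qquad\varrho=\frac{C_*}{1+C_*}<1.$$

Iterating over $j=0,\dots,m-1$ yields

$$\mathcal E(B')\le\varrho^m\,CJ+C_*H\le CH.$$

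Finally, $J\|U-U_0\|_B^2+\omega(Z_B)\le2\mathcal E(B')+2H$ and $R_J(\frac32B')\le R_J(2B)$. ∎

### A.5 Proof of Lemma 2

We compare two opposite perturbations so that the first-order terms cancel, a device used by Pfister (1981) for Gibbs measures.

Let $\mathcal B$ be the event whose probability is to be bounded, and put $v_0=J^{-1/2}/\sigma\le1/2$. For $|v|\le v_0$, let $\Gamma_v$ multiply each $x_i$ by $1+v\chi(\tau_i)$. This bijection sends $U$ to $U+vT_\chi U$.

Given the number and locations of the atoms, the posterior density of their sizes is $\pi(x)\propto e^{\ell(U)}\prod_ig(x_i)$. We have

$$\ell(U+vT_\chi U)+\ell(U-vT_\chi U)-2\ell(U)=-Jv^2\|T_\chi U\|^2.$$

Assumption 2 gives $(1-a^2)\,g\{x(1+a)\}\,g\{x(1-a)\}\ge e^{-Ca^2}g(x)^2$ for $|a|\le1/2$. Hence, on $\mathcal B$,

$$\{\pi(\Gamma_vx)\det\Gamma_v\}\{\pi(\Gamma_{-v}x)\det\Gamma_{-v}\}\ge\pi(x)^2\exp(-C_0^2-CNv^2)\ge c\,\pi(x)^2.$$

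Apply the arithmetic–geometric mean inequality and integrate over $\mathcal B$. This gives

$$\Pi(\mathcal B\mid Y)\le C\{\Pi(\Gamma_v\mathcal B\mid Y)+\Pi(\Gamma_{-v}\mathcal B\mid Y)\}.$$

Take $v=8^{-l}v_0$ for the integers $l\ge0$ with $8^{-l}\ge2y$. On $\Gamma_{\pm v}\mathcal B$ we have $\pm\langle U,\psi\rangle\in[v\sigma/2,3v\sigma]$. All these sets are therefore disjoint. There are at least $c\log(1/y)$ values of $l$, and summing over them proves the lemma. ∎

### A.6 Proof of Theorem 2

*Step 1: a global bound.* Apply Lemma 4 to $LU_0$ with $1/b=\lceil J^{1/(2d)}\rceil$. It gives $R_J(\mathcal T)\le C(J^{-s/d}+J^{-1/2}\log J)$. Put $c_1=s/(3d)$. By Proposition 1 with $\eta=1/2$, the event

$$\mathcal A=\{\|U-U_0\|^2\le J^{-c_1},\ N\le J^{1-c_1}\}$$

has high posterior probability.

*Step 2: frequencies at which the operator fails to localize.* We use Hörmander's localizations at infinity. Since $L$ is not hypoelliptic, the set $\{\xi:|p^{(\alpha)}(\xi)|\ge c_0|p(\xi)|\}$ is unbounded for some $\alpha\ne0$ and $c_0>0$. It is semialgebraic, so it has finitely many connected components (Bochnak et al., 1998, Section 2.4). One component is unbounded and hence meets every large sphere about the origin. We can therefore choose distinct $k_j\in\mathbb Z^d$, $j\ge1$, within distance $\sqrt d$ of this set and with $|k_j|\le Cj$.

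Put $Q_j(\xi)=p(k_j+\xi)/p(k_j)$. Assumption 1(i) and Taylor's formula give $|p(\xi+\xi')|\le C(1+|\xi'|)^M|p(\xi)|$. So the $Q_j$ have bounded coefficients, and

$$|Q_j(\xi)|\ge c(1+|\xi|)^{-M}. \tag{14}$$

Also $|Q_j^{(\alpha)}|\ge c$ at some point of norm at most $\sqrt d$. The closure $\mathcal Q$ of $\{Q_j\}$ is thus a compact set of nonconstant polynomials satisfying (14).

For $Q\in\mathcal Q$, define the distribution $G_Q=\sum_ke_k/Q(k)$. Its support is not contained in the closed ball of radius $3/10$ about the origin. Otherwise it would lift to a compactly supported fundamental solution on $\mathbb R^d$. The Fourier transform of that solution would be an entire reciprocal of $Q$, although a nonconstant polynomial has complex zeros.

Since $L$ is injective, $LU_0(\tau)\ne0$ for some $\tau\in B$. The translate by $\tau$ of the support of $G_Q$ contains a point outside the closure of $2B$. Hence there are real smooth functions $\varphi$, supported where $LU_0\ne0$, and $\varphi'$, supported outside $2B$, such that

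$$\int(G_Q*\varphi)\,\varphi'\ne0,\qquad|\varphi|\le|LU_0|.$$

By (14) and dominated convergence, $Q\mapsto G_Q*\varphi$ is continuous from $\mathcal Q$ into $L^2$. By compactness, we can choose pairs $(\varphi_j,\varphi_j')$ from one finite collection so that $v_j=G_{Q_j}*\varphi_j$ satisfies

$$\Big|\int v_j\varphi_j'\Big|\ge c,\qquad\|v_j\|\le C.$$

*Step 3: the directions of spread.* Put

$$\chi_j=\operatorname{Re}(\varsigma_je_{k_j})\,\varphi_j/LU_0,\qquad\psi_j=\operatorname{Re}(e_{k_j})\,\varphi_j',$$

where $|\varsigma_j|=1$ is chosen to make $\varsigma_jp(k_j)^{-1}\int v_j\varphi_j'$ positive. Comparing Fourier coefficients gives $G*(e_{k_j}\varphi_j)=e_{k_j}v_j/p(k_j)$. Consequently $\|T_{\chi_j}U_0\|\le C/|p(k_j)|$, and

$$\langle T_{\chi_j}U_0,\psi_j\rangle=\frac12\operatorname{Re}\Big\{\frac{\varsigma_j}{p(k_j)}\int(1+e_{2k_j})\,v_j\varphi_j'\Big\}.$$

The functions $v_j\varphi_j'$ lie in a compact subset of $L^2$, so $\int e_{2k_j}v_j\varphi_j'\to0$. Define $\sigma_j=\frac23\langle T_{\chi_j}U_0,\psi_j\rangle$. For all $j$ beyond some $j_0$,

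$$\sigma_j\ge c/|p(k_j)|\ge cj^{-M},\qquad\|T_{\chi_j}U_0\|\le C\sigma_j.$$

By (3) and Assumption 1(i), the norm of $T_{\chi_j}$ on $L^2$ is at most $Cj^M$. Let $c_2=c_1/(5M)$. On $\mathcal A$, uniformly in $j_0\le j\le J^{c_2}$,

$$\|T_{\chi_j}(U-U_0)\|\le Cj^MJ^{-c_1/2}=o(\sigma_j),\qquad J\sigma_j^2\ge cJ^{1-2c_1/5}\ge\max(4,N).$$

Lemma 2 therefore applies to each of these $j$, with $y=1/\log J$. Apply Markov's inequality to the number of indices with $|\langle U,\psi_j\rangle|\le J^{-1/2}/\log J$. With high posterior probability, at most half of the indices have this property.

The $k_j$ are distinct and the $\varphi_j'$ come from a finite collection. Bessel's inequality gives

$$C\|U\|^2_{\mathcal T\setminus2B}\ge\sum_j\langle U,\psi_j\rangle^2\ge c\,J^{c_2-1}(\log J)^{-2}.$$

As $U_0=0$ outside $B$, the theorem holds with exponent $c_2/2$. ∎

### A.7 Proof of Corollary 2

Let $B$ have radius $r\ge J^\eta h$. Then $r^dh^{2\beta}\ge J^{\eta-1}$. By Theorem 1, it suffices to show that $R_J(2B)\le Cr^dh^{2\beta}$.

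Let $f$ be the Hölder function that agrees with $U_0$ on $2B$, and put $1/b=\lceil1/h\rceil$. Smooth truncation of the Fourier series of $f$ gives a trigonometric polynomial $f_h$, of degree at most $1/(4b)$ in each variable, with

$$\|f-f_h\|_\infty\le Ch^\beta,\qquad\|Lf_h\|_\infty\le Ch^{\beta-M}.$$

Take a cutoff $\chi$ at scale $w=r$ that equals one on $3B$ and zero outside $4B$. By Lemma 1,

$$f_h=G*(\chi Lf_h+\nu)+O(J^{-2})\quad\text{on }2B.$$

Apply Lemma 4 to $\chi Lf_h$. The first term of its bound is at most $Cb^Mh^{\beta-M}r^{d/2}\le Ch^\beta r^{d/2}$. The second involves only frequencies of $\chi$ beyond $1/(4b)$. It is at most $C_nJ^C(b/r)^n$ for every large $n$, and hence is $O(J^{-2})$.

So $\mu=S_b(\chi Lf_h)+\nu$ satisfies $\|G*\mu-U_0\|^2_{2B}\le Cr^dh^{2\beta}$. It has at most $C(r/h)^d$ atoms, each of cost $O(\log J)$. Therefore

$$\omega(\mu)/J\le Cr^dh^{-d}\log J/J=Cr^dh^{2\beta}.\qquad∎$$

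### A.8 Proof of Theorem 3

Assumption 1 holds with any $s<1/2$. We have $G=G_1\otimes G_1$, where $G_1$ is the Green's function of $L_1$ on the circle. On $(0,1)$, $G_1$ is a nonzero exponential polynomial. Its distributional derivatives of order less than $q$ are bounded functions. Put $\varepsilon^2=(\log J/J)^{1/2}$.

*Upper bound.* Apart from a set of area $O(\varepsilon^2)$, the triangle is a disjoint union of $O(\varepsilon^{-2})$ dyadic squares of side at most $\varepsilon$.

Let $v$ be a real solution of $L_1v=0$ on $\mathbb R$ with $v(0)=1$. For a side $I=[a,a')$ of such a square, the function $v(\cdot-a)1_I$ differs from one by $O(\varepsilon)$ on $I$. Applying $L_1$ to it gives a bounded combination of derivatives of $\delta_a$ and $\delta_{a'}$ of order less than $q$. Replace these derivatives by difference quotients of step $b=J^{-4}$. After convolution with $G_1$, the squared error is at most

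$$C\sum_{k\ne0}k^{-2}\min(1,b|k|)^2\le Cb.$$

Taking tensor products, we represent each square by $O(1)$ atoms of sizes at most $J^C$. The total squared error is $O(\varepsilon^2)$. Hence $R_J(\mathcal T)\le C(\varepsilon^2+\varepsilon^{-2}\log J/J)\le C\varepsilon^2$. By Proposition 1 with $\eta=1/2$, the event

$$\mathcal A=\{\|U-U_0\|^2\le C\varepsilon^2,\ N\le CJ\varepsilon^2\}$$

has high posterior probability.

*Lower bound.* Put $h=J^{-1/2}\log J$ and $I_l=[lh,(l+1)h]$ for $0\le l<\lfloor1/(4h)\rfloor$. Fix a nonzero real smooth $\varphi$ supported in $(0,1)$ with $|\varphi|\le1$. Let $\chi_l(t)=\varphi(t_1/h-l)$.

The operator $T_{\chi_l}$ acts only on $t_1$. By (3),

$$T_{\chi_l}u(t)=\chi_l(t)u(t)+\sum_{j=1}^qh^{-j}\int_{I_l}K_j(t_1-\tau)\,\varphi^{(j)}(\tau/h-l)\,u(\tau,t_2)\,d\tau, \tag{15}$$

where the $K_j$ are bounded and $K_q$ is a nonzero real multiple of $G_1$. The Cauchy–Schwarz inequality gives

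$$\|T_{\chi_l}u\|\le Ch^{1/2-q}\|u\|_{I_l\times[0,1]}. \tag{16}$$

Now take $u=U_0$ in (15). For $t_1\in I_l$ the result is $O(h^{1-q})$. For $t_1\notin I_l$ we have $K_q(t_1-\tau)=K_q(t_1-lh)+O(h)$. Integrating $\varphi^{(q)}$ over $\tau>t_2$ then gives

$$T_{\chi_l}U_0(t)=-h^{1-q}K_q(t_1-lh)\,\varphi^{(q-1)}(t_2/h-l)+O(h^{2-q}).$$

Thus $\|T_{\chi_l}U_0\|\le Ch^{3/2-q}$. Define

$$\psi_l(t)=-h^{-1/2}\,1_{[1/2,3/4]}(t_1)\,K_q(t_1-lh)\,\varphi^{(q-1)}(t_2/h-l).$$

These functions have bounded norms and disjoint supports in $S$. Since $G_1$ vanishes on no interval, their norms are also bounded below. Therefore

$$\sigma_l:=\tfrac23\langle T_{\chi_l}U_0,\psi_l\rangle\ge ch^{3/2-q}.$$

Let $\mathcal A_l$ be the part of $\mathcal A$ on which $\|U-U_0\|^2_{I_l\times[0,1]}\le h^2(\log J)^{-1/4}$. Because $\varepsilon^2=h(\log J)^{-1/2}$, each configuration in $\mathcal A$ belongs to all but $o(1/h)$ of the events $\mathcal A_l$. On $\mathcal A_l$, (16) gives $\|T_{\chi_l}(U-U_0)\|=o(\sigma_l)$. Also $J\sigma_l^2\ge cJh\ge\max(4,N)$.

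Apply Lemma 2 to each $\mathcal A_l$ with $y=(\log J)^{-1/4}$, and then apply Markov's inequality to the number of exceptional indices. With high posterior probability, at least $c/h$ indices satisfy $|\langle U,\psi_l\rangle|>yJ^{-1/2}$. Since $U_0=0$ on $S$,

$$\|U-U_0\|_S^2\ge\frac{c\,y^2}{Jh}=c\,J^{-1/2}(\log J)^{-3/2}\ge J^{-1/2}(\log J)^{-2}.\qquad∎$$
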